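\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm,algorithmic}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\Avg}{Avg}

\begin{document}

\title{Momentum Subspace Tracking: Global Optimality for Distributed Procrustes-Type Problems on Compact Submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed momentum methods on compact submanifolds come with guarantees of stationarity, while they are tested on the eigenvalue problem, where they reach the global optimum. We prove that a much larger class of problems can be solved globally with the communication needed for the eigenvalue problem. The class consists of all Lipschitz functions of $x^\top Ax$ and $B^\top x$, where $A$ and $B$ are averages of local data and $x\in\R^{d\times r}$ ranges over the Stiefel manifold or any other rotation-invariant compact submanifold. It contains the unbalanced and weighted Procrustes problems, which have spurious local minima. Our algorithm tracks a subspace that contains the momentum trajectories for all step-sizes and weights. After $K$ iterations, one local problem on this subspace gives an objective gap of $\bigO(\log^2 d/K^2)$. The constant is a universal multiple of the Lipschitz constant, and no eigengap, non-degeneracy or tight convex relaxation is assumed. The proof uses the theorems of Amer and Witt on quadratic forms to replace the matrix of Lagrange multipliers by a single real parameter. Finally, we show that the number of communication rounds is optimal among linear-span algorithms on every connected graph.
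\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, Stiefel manifold, Global optimality, Momentum, Procrustes problem
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{any} tasks in signal processing and machine learning ask a network of agents to agree on a few orthonormal directions that explain their combined data. The orthogonality constraint makes these tasks non-convex. The agents therefore face two questions: how much they must communicate, and whether the point on which they agree is the best one.

Let agent $i\in[n]$ hold a symmetric matrix $A_i\in\R^{d\times d}$ and a matrix $B_i\in\R^{d\times p}$, where $p\geq0$. Over a rotation-invariant compact submanifold $\M\subset\R^{d\times r}$, such as the Stiefel manifold, we study
\begin{equation}
\begin{aligned}
&f^*=\min_{x\in\M} f(x),\qquad f(x)=\phi(x^\top Ax,\,B^\top x),\\
&\text{where}\quad A=\frac1n\sum_{i=1}^nA_i,\quad B=\frac1n\sum_{i=1}^nB_i,
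\end{aligned}
\label{prob}
\end{equation}
and $\phi$ is an arbitrary Lipschitz function known to all agents. For affine $\phi$, the objective is the usual average of local functions. The choice $\phi(S,M)=-\tr S$ gives the eigenvalue problem. Orthogonal least squares regression, or the weighted Procrustes problem \cite{elden,nie}, has $f_i(x)=\|Z_ixC-Y_i\|_F^2$. Up to a constant, it corresponds to $A_i=Z_i^\top Z_i$, $B_i=Z_i^\top Y_iC^\top$ and $\phi(S,M)=\tr(CC^\top S)-2\tr M$. More generally, (\ref{prob}) covers the criteria built from the second moments of the projected data and their correlations with $p$ responses.

\begin{table*}[t]
\caption{Guarantees on the Stiefel manifold. Here $\gamma$ denotes the relevant normalized eigengap, and $\tilde\bigO$ omits logarithms.}
\centering
\begin{tabular}{cccccc}
\hline
Methods & Objective & Criterion & Extra condition & Iterations & Distributed\\
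\hline
DRGTA \cite{drgta}, DPRGT \cite{dprgt}, RMTracking \cite{rmt} & Smooth & $\|\operatorname{grad}f\|^2\le\epsilon$ & Start near consensus & $\bigO(1/\epsilon)$ & Yes\\
DeEPCA \cite{deepca} & Eigenvalue & Global & Eigengap & $\tilde\bigO(1/\gamma)$ & Yes\\
ADePM \cite{adepm} & Eigenvalue & Global & Eigengap & $\tilde\bigO(1/\sqrt\gamma)$ & Yes\\
Block Krylov \cite{musco} & Eigenvalue & Global & None & $\tilde\bigO(1/\sqrt\epsilon)$ & No\\
Randomized Lanczos \cite{carmon} & Quadratic, $r=1$ & Global & None & $\tilde\bigO(1/\sqrt\epsilon)$ & No\\
\hline
\textbf{Theorem \ref{rate}(i)} & (\ref{prob}), every $r$ & Global & None & $\tilde\bigO(1/\sqrt\epsilon)$ & Yes\\
\textbf{Theorem \ref{rate}(ii)} & (\ref{prob}), monotone $\phi$ & Global & Eigengap & $\tilde\bigO(1/\sqrt\gamma)$ & Yes\\
\hline
\end{tabular}
\label{tab}
\end{table*}

For general smooth objectives, Ref. \cite{drgta} and Ref. \cite{dprgt} used gradient tracking to drive the squared gradient norm to zero at rate $\bigO(1/K)$. Ref. \cite{rmt}, the starting point of this work, added momentum with weight $\beta$ and stated the rate $\bigO(\frac{1-\beta}{\alpha K})$ for step-sizes $\alpha$ that shrink with $1-\beta$. Its authors asked for an acceleration mechanism that is less limited by $\alpha$ and $\beta$. Their experiments measure the distance to the global optimum of an eigenvalue problem, which stationarity does not control. For that problem, global convergence over a network was proved in Ref. \cite{deepca} and accelerated in Ref. \cite{adepm}. A linear term already changes the situation: on the unit circle, $x_1-x_1^2$ has a strict local minimum of value $0$ and a global minimum of value $-2$.

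In the centralized setting, gap-free accelerated global rates are known at two extremes of (\ref{prob}). Without a linear term, the attainable matrices $x^\top Ax$ are described by eigenvalue interlacing \cite{fanpall}, and Ref. \cite{musco} gives the rate for the extreme eigenvalues. For $r=1$ and affine $\phi$, the problem is a trust-region subproblem, and Ref. \cite{carmon} used its hidden convexity to analyze a randomized version of the Lanczos method of Ref. \cite{gltr}. With several columns and a linear term, neither argument applies. Ref. \cite{nie} developed a local method. Ref. \cite{fengwu} projected the Procrustes problem onto the block Krylov space generated by $B$, with error bounds that depend on the multiplier at the solution; that space can miss every global minimizer. More recently, Ref. \cite{tang} proved that a semidefinite relaxation is exact when the linear term dominates. Algebraic methods \cite{gp,bienstock} need no such condition, but they use the whole matrix $A$ and take a time polynomial in $d$ whose degree grows with $r$.

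\subsection{Contribution}

To our knowledge, no gap-free accelerated global rate was known for (\ref{prob}) with $r\geq2$ and a general linear term, even for one agent. Table \ref{tab} places the following results in context.
\begin{enumerate}
\item We prove that a block Krylov space generated by $B$ and only $r$ random vectors approximates the entire non-convex set of triples $(x^\top x,B^\top x,x^\top Ax)$. The first two entries are matched exactly, and the third up to $\bigO(\log^2d/K^2)$ in spectral norm, with a universal constant (Theorem \ref{main}).
\item We deduce that Momentum Subspace Tracking (MSTracking) solves (\ref{prob}) globally in $\bigO(\log(d/\epsilon)/\sqrt\epsilon)$ iterations with messages of $r+p$ columns. For monotone $\phi$, an eigengap of $A$ gives an accelerated linear rate that does not depend on the solution (Theorem \ref{rate}).
\item On a graph of diameter $D$, this takes $\bigO(D\log(d/\epsilon)/\sqrt\epsilon)$ rounds. In high dimension, we prove a matching lower bound for linear-span algorithms on the eigenvalue problem (Theorem \ref{lower}).
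\end{enumerate}
These results bound communication and the number of products with the data. The last step of the algorithm is a local non-convex problem in dimension $(r+p)(K+1)$, whose cost is discussed in Section \ref{sec:alg}.

\subsection{Notation}

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The eigenvalues of $A$ are $\lambda_1\le\cdots\le\lambda_d$. For a subspace $V$, we write $P_V$ for its orthogonal projector, and $x\subset V$ if all columns of $x$ lie in $V$. The compression of a symmetric matrix $H$ to $V$ is the operator $P_VH|_V$. The phrase ``$H\le a$ on $V$'' means that $v^\top Hv\le a\|v\|^2$ for all $v\in V$. The Chebyshev polynomial $T_k$ is bounded by $1$ on $[-1,1]$ and satisfies $T_k(\cosh u)=\cosh ku$. Since $\cosh\sqrt u\le1+u$ on $[0,1]$,
\begin{equation}
T_k(1+u)\geq\tfrac12e^{k\sqrt u},\qquad 0\le u\le1.
\label{cheb}
\end{equation}
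The constants in our $\bigO(\cdot)$ bounds are universal.

\section{Preliminaries}

\subsection{Compact Submanifold}

We take
\begin{equation}
\M=\{x\in\R^{d\times r}:x^\top x\in\mathcal G\},
\end{equation}
where $\mathcal G$ is a non-empty compact set of positive semidefinite matrices of norm at most $1$. After scaling, every compact submanifold that is invariant under $x\mapsto Ox$ for all orthogonal $O$ has this form. The Stiefel manifold $\St(d,r)$ has $\mathcal G=\{I_r\}$, and the oblique manifold is obtained by fixing the diagonal of $x^\top x$.

\begin{definition}
Subspaces $V_0\subset V_1\subset\cdots\subset V_l$ form an \textbf{$H$-chain} if $HV_k\subset V_{k+1}$ for all $k<l$.
\end{definition}

In an $H$-chain, $\pi(H)V_0\subset V_k$ for every polynomial $\pi$ of degree at most $k$.

\subsection{Consensus Problem}

\begin{assumption}
\label{net}
The network is a connected undirected graph of diameter $D$. Its mixing matrix $W$ is symmetric and doubly stochastic, with second largest singular value at most $\sigma_2\in(0,1)$. The agents know $n$ and $\sigma_2$ and share a random seed.
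\end{assumption}

A global minimizer can depend discontinuously on the data, so we make the agents agree exactly on each approximate average.

\begin{lemma}
\label{avg}
Let $\Lambda\geq1$ and $\zeta\in(0,1]$. Suppose that agent $i$ holds $Y_i\in\R^{d\times w}$, where $w\le d$ and $\|Y_i\|\le\Lambda$. Using messages of size $d\times w$, all agents can compute one and the same matrix $\Avg(Y_i)$ with
\begin{equation}
\Big\|\Avg(Y_i)-\frac1n\sum_{i=1}^nY_i\Big\|_F\le\zeta .
\end{equation}
This takes at most $2D$ rounds on a breadth-first spanning tree. Alternatively, it takes $t=\lceil\log(8n^{3/2}\Lambda d/\zeta)/\sqrt{1-\sigma_2}\rceil$ multiplications by $W$.
\end{lemma}
\begin{proof}
On the tree, sum toward the root and broadcast. For the second method, let $h=\zeta/d$ and round the entries of $Y_i/h$ to the nearest integers. Fix an entry, and collect its $n$ values in $z\in\mathbb Z^n$. Chebyshev gossip \cite{scaman} computes $T_t(W/\sigma_2)z/T_t(1/\sigma_2)$. By Eq.(\ref{cheb}), each coordinate differs from the mean of $z$ by at most
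\[
\frac{\|z\|}{T_t(1/\sigma_2)}\le\frac{\sqrt n(\Lambda/h+1/2)}{4n^{3/2}\Lambda/h}<\frac1{2n}.
\]
Each agent multiplies by $n$ and rounds, which recovers $\sum_iz_i$ exactly. It returns $(h/n)\sum_iz_i$, with error at most $h/2$ per entry.
\end{proof}

\subsection{Lipschitz Condition}

\begin{assumption}
\label{lip}
The data are scaled so that $\|A\|\le1$, and $\Lambda\geq1$ is a known bound on all $\|A_i\|$ and $\|B_i\|$. For all symmetric $S,S'$ and all $M,M'$,
\begin{equation}
|\phi(S,M)-\phi(S',M')|\le L(\|S-S'\|+\|M-M'\|).
\end{equation}
\end{assumption}

We call $\phi$ \emph{monotone} if $S\preceq S'$ implies $\phi(S,M)\le\phi(S',M)$. This holds for the weighted Procrustes problem, and for the eigenvalue problem after a change of sign of $A$.

\section{A Distributed Momentum Algorithm over a Compact Submanifold}
\label{sec:alg}

\subsection{The Span of the Momentum Iterates}

On the Stiefel manifold, with exact averaging and differentiable $\phi$, a momentum method of the kind studied in Ref. \cite{rmt} reads
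\begin{equation}
\begin{aligned}
m_{k+1}&=\beta m_k+\operatorname{grad}f(x_k),\qquad m_0=0,\\
x_{k+1}&=\mathcal P_{\M}(x_k-\alpha m_{k+1}).
\end{aligned}
\label{hb}
\end{equation}
The columns of $\operatorname{grad}f(x)$ are combinations of those of $Ax$, $B$ and $x$. The nearest-point projection $\mathcal P_{\M}$ preserves the column space of a full-rank matrix. Consequently,
\begin{equation}
x_k\subset\sum_{j=0}^kA^j\ran[B,x_0]
\label{kry}
\end{equation}
for every choice of $\alpha$ and $\beta$. A single trajectory may be trapped by a local minimum. The subspace in Eq.(\ref{kry}) contains all of the trajectories, and tracking it costs one averaging operation per iteration.

\subsection{Algorithm MSTracking}

\begin{algorithm}[htbp]
\caption{Momentum Subspace Tracking (MSTracking)}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Integers $s\geq r$ and $K\geq1$, tolerances $\epsilon$ and $\zeta$. Set $w=s+p$. Every agent $i$ runs the following steps.
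\STATE Draw a common standard Gaussian matrix $\Xi\in\R^{d\times s}$, and compute $\tilde B=\Avg(B_i)$
\STATE Choose $q_0\in\St(d,w)$ with $[\tilde B,\Xi]\subset\ran q_0$
\FOR{$k=0,\cdots,K$}
\STATE Compute $g_k=\Avg(A_iq_k)$
\STATE If $k<K$, choose $q_{k+1}\in\St(d,w)$ orthogonal to $q_0,\cdots,q_k$ with $g_k\subset\ran[q_0,\cdots,q_{k+1}]$
\ENDFOR
\STATE Set $Q=[q_0,\cdots,q_K]$, and let $\bar A$ be the symmetric part of $Q^\top[g_0,\cdots,g_K]$
\STATE Find $z$ with $z^\top z\in\mathcal G$ that minimizes $\bar f(z)=\phi(z^\top\bar Az,\tilde B^\top Qz)$ to within $L\epsilon/4$
\RETURN $x_{\rm out}=Qz$
\end{algorithmic}
\end{algorithm}

The recursion in Algorithm \ref{alg} is the block Lanczos process \cite{golub} with inexact products. Minimization over its span follows \cite{gltr,fengwu}, and adding random vectors to the linear term follows \cite{carmon}. Our contribution is its global analysis.

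Steps 2 and 5 are Gram--Schmidt steps, in which a rank-deficient block is completed by arbitrary vectors. All agents apply the same routines to identical inputs, so their outputs coincide and lie on $\M$. We write $V_k=\ran[q_0,\cdots,q_k]$. Throughout, we assume that $w(K+1)\le d$; otherwise the same number of messages suffices to average $A$ itself. For the Procrustes problem with $s=r$, a message has $2r$ columns, as in gradient tracking.

Step 8 needs no communication, and its variable has only $w(K+1)$ rows. For affine $\phi$ on the Stiefel manifold and fixed $r$, it is a quadratic program with a fixed number of quadratic constraints, which can be solved to prescribed accuracy in polynomial time \cite{gp,bienstock}. We do not claim that its cost is polynomial in $r$.

\section{Convergence Analysis of MSTracking}

Fix $\epsilon,\rho\in(0,1)$, and set
\begin{equation}
\begin{aligned}
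&\epsilon_0=\frac\epsilon{44},\qquad\sigma_0=\Big(\frac\rho{2d}\Big)^3,\qquad\zeta=\frac{\sigma_0\epsilon_0}{8\sqrt d},\\
&k(\delta)=\Big\lceil\sqrt{2/\delta}\,\log\frac{16}{\sigma_0\epsilon_0}\Big\rceil .
\end{aligned}
\label{par}
\end{equation}
Assumptions \ref{net} and \ref{lip} and these parameters are in force whenever we refer to Algorithm \ref{alg}.

\subsection{Technical Lemmas}

We begin by absorbing the averaging errors into the data, as is customary for inexact Krylov methods \cite{simoncini}.

\begin{lemma}
\label{back}
The subspaces $V_0,\cdots,V_K$ of Algorithm \ref{alg} form an $\tilde A$-chain for a symmetric $\tilde A$ with $\|\tilde A-A\|\le\sigma_0\epsilon_0/4$.
\end{lemma}
\begin{proof}
For $k<K$, put $e_k=(I-P_{V_{k+1}})Aq_k$. Since $g_k\subset V_{k+1}$, we have $\|e_k\|_F\le\zeta$. Let $E=\sum_{k<K}e_kq_k^\top$ and $\tilde A=A-E-E^\top$. Then $\|\tilde A-A\|\le2\sqrt K\zeta\le\sigma_0\epsilon_0/4$. For $j<K$,
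\[
\tilde Aq_j=P_{V_{j+1}}Aq_j-\sum_{k<K}q_ke_k^\top q_j\subset V_{j+1},
\]
because $e_k^\top q_j=0$ whenever $k\geq j-1$.
\end{proof}

The set of matrices $x^\top Ax$ need not be convex when $r\geq2$; for example, they all have rank at most one if $A$ does. Separating hyperplanes therefore cannot describe it. We use the following exact criterion instead. It combines classical theorems of Witt \cite{witt} and Amer \cite{amer,leep}. Ref. \cite{lisze} proved a counterpart for complex Hermitian matrices.

\begin{lemma}
\label{pencil}
Let $\mathsf H$ and $\mathsf J$ be real quadratic forms in $N\geq2r+1$ variables, with $\mathsf J$ non-degenerate. Suppose that, for every $\tau\in\R$, the form $\mathsf H-\tau\mathsf J$ is non-positive on some $r$-dimensional subspace and non-negative on some $r$-dimensional subspace. Then $\mathsf H$ and $\mathsf J$ vanish on a common $r$-dimensional subspace.
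\end{lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

The next lemma is the central step. The graph of the frame that we seek is a subspace on which two quadratic forms vanish. For each $\tau$, the hypothesis of Lemma \ref{pencil} is either immediate or reduces to a strongly convex quadratic problem, which Chebyshev momentum solves at the accelerated rate. The solutions for different $\tau$ need not be related.

\begin{lemma}
\label{key}
Let $H$ be symmetric with $\|H\|\le\kappa$, let $V_0\subset\cdots\subset V_l$ be any $H$-chain, and let $\B$ be a subspace of $V_0$. Suppose that $a<b$ and $0<\Delta\le\kappa$ satisfy the following.

(i) $V_0\cap\B^\perp$ contains $r$-dimensional subspaces $U_-$ and $U_+$ with $H\le a$ on $U_-$ and $H\geq b$ on $U_+$.

(ii) $a+\Delta\le H\le b-\Delta$ on $V_0^\perp$.

If $\theta:=2e^{-l\sqrt{\Delta/\kappa}}\le1/2$, then for every $x\in\St(d,r)$ there is $y\in\St(d,r)$ with $y\subset V_l$ and
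\begin{equation}
P_\B y=P_\B x,\qquad\|y^\top Hy-x^\top Hx\|\le12\kappa\theta^2 .
\end{equation}
\end{lemma}
\begin{proof}
Write $x=x_\B+x_\perp$, where $x_\B=P_\B x$, and let $\Gamma=x_\perp^\top x_\perp$. Since $a<b$, we have $U_-\cap U_+=\{0\}$. Thus $V'=V_l\cap\B^\perp$ has dimension at least $2r$, and the frames with $\Gamma\succ0$ are dense in $\St(d,r)$. The conclusion passes to limits by compactness, so we assume that $\Gamma\succ0$.

Set $\eta=4\theta^2\le1$ and $\bar a=(a+b)/2$, and define
\[
x'=x_\B+\sqrt{1-\eta}\,x_\perp,\qquad S=x'^\top Hx'+\eta\bar a\Gamma .
\]
By (i), $-\kappa\le a<b\le\kappa$. Also $\|x'-x\|\le\eta$ and $x'^\top x'=I-\eta\Gamma$. Hence
\begin{equation}
\|S-x^\top Hx\|\le3\kappa\eta=12\kappa\theta^2 .
\label{target}
\end{equation}
We will attain $S$ exactly. For $(\xi,v)\in\R^r\oplus V'$, let
\[
\begin{aligned}
\mathsf H(\xi,v)&=(x_\B\xi+v)^\top H(x_\B\xi+v)-\xi^\top S\xi,\\
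\mathsf J(\xi,v)&=\|x_\B\xi+v\|^2-\|\xi\|^2=\|v\|^2-\xi^\top\Gamma\xi .
\end{aligned}
\]
There are at least $3r\geq2r+1$ variables, and $\mathsf J$ is non-degenerate. Fix $\tau\in\R$ and put $\psi(u)=u^\top(H-\tau I)u$. The definition of $S$ gives
\begin{equation}
\begin{aligned}
(\mathsf H-\tau\mathsf J)(\xi,v)={}&\psi(x_\B\xi+v)-\psi(x'\xi)\\
&-\eta(\bar a-\tau)\xi^\top\Gamma\xi .
\end{aligned}
\label{ident}
\end{equation}

We claim that this form is non-positive on an $r$-dimensional subspace. If $\tau\geq a$, take $\{0\}\oplus U_-$. Now let $\tau<a$. Split $x'\xi=u_0+u_1$ with $u_0\in V_0$ and $u_1\in V_0^\perp$. Because $x_\B\subset V_0$, we have $\|u_1\|^2\le\xi^\top\Gamma\xi$.

Let $C$ be the compression of $H-\tau I$ to $V_0^\perp$. Its spectrum lies in $[m,m+2\kappa]$, where $m=a+\Delta-\tau\geq\Delta$. Put $g=P_{V_0^\perp}Hu_0\in V_1$, $e^*=-C^{-1}g$ and $\|e\|_C^2=e^\top Ce$. For $e\in V_0^\perp$,
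\[
\psi(u_0+e)=\psi(u_0+e^*)+\|e-e^*\|_C^2 .
\]
The polynomial
\[
\pi(\lambda)=T_l\big(1+(m-\lambda)/\kappa\big)\big/T_l(1+m/\kappa)
\]
has $\pi(0)=1$, and $\|\pi(C)\|\le\theta$ by Eq.(\ref{cheb}). Choose $e=(I-\pi(C))e^*$. This is a combination of $g,Cg,\cdots,C^{l-1}g$, so $e\in V_l\cap V_0^\perp$. Using $\|e^*\|_C^2\le2\|u_1\|_C^2+2\|u_1-e^*\|_C^2$ and $2\theta^2\le1$, we obtain
\[
\begin{aligned}
\psi(u_0+e)-\psi(x'\xi)&\le\theta^2\|e^*\|_C^2-\|u_1-e^*\|_C^2\\
&\le2\theta^2\|u_1\|_C^2\\
&\le2\theta^2(b-\tau)\xi^\top\Gamma\xi\\
&\le\eta(\bar a-\tau)\xi^\top\Gamma\xi .
\end{aligned}
\]
The last step uses $b-\tau\le2(\bar a-\tau)$. The vector $v(\xi)=u_0+e-x_\B\xi$ lies in $V'$ and depends linearly on $\xi$. By Eq.(\ref{ident}), its graph is the required subspace.

Replacing $(H,a,b,\tau)$ by $(-H,-b,-a,-\tau)$ replaces $S$ by $-S$. The same argument then gives an $r$-dimensional subspace on which $\mathsf H-\tau\mathsf J$ is non-negative.

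By Lemma \ref{pencil}, both forms vanish on an $r$-dimensional subspace. Since $\mathsf J(0,v)=\|v\|^2$, this subspace is the graph of a matrix $y_\perp\subset V'$. For $y=x_\B+y_\perp$, the vanishing of $\mathsf J$ and $\mathsf H$ says that $y^\top y=I$ and $y^\top Hy=S$. Eq.(\ref{target}) now gives the result.
\end{proof}

It remains to produce the subspaces $U_\pm$. From now on, $\B=\ran\tilde B$. Let $\mu_j$ and $\bar\mu_j$ be the $j$-th smallest and the $j$-th largest eigenvalue of the compression of $A$ to $\B^\perp$. The next lemma adapts the filtering argument of Ref. \cite{musco} to the matrix $\tilde A$, which may depend on $\Xi$.

\begin{lemma}
\label{start}
With probability at least $1-\rho$, the following holds in Algorithm \ref{alg} for every $\delta\in[\epsilon_0,1]$ with $k=k(\delta)\le K$. There are $r$-dimensional subspaces $U_\pm$ of $V_k\cap\B^\perp$ such that

(a) $\tilde A\le\mu_r+3\delta$ on $U_-$, and $\tilde A\geq\bar\mu_r-3\delta$ on $U_+$;

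(b) $\mu_{s+1}-3\delta\le\tilde A\le\bar\mu_{s+1}+3\delta$ on $V_k^\perp$;

(c) $\|P_{U_+}P_{U_-}\|\le1/2$ if $\bar\mu_r-\mu_r>4\delta$.
\end{lemma}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\subsection{Convergence Analysis}

Lemma \ref{key} requires a gap $\Delta$, which Lemma \ref{start} does not supply in general. We create one by perturbing $\tilde A$ on $U_\pm$. Because these subspaces already lie in $V_k$, the rest of the chain is unaffected. This leads to our main theorem, which does not involve $\phi$.

\begin{theorem}
\label{main}
With probability at least $1-\rho$, the following statements hold for all $x\in\R^{d\times r}$ with $\|x\|\le1$ simultaneously.

(i) If $K\geq2k(\epsilon_0)$, there is $y\subset V_K$ such that
\begin{gather}
y^\top y=x^\top x,\qquad\tilde B^\top y=\tilde B^\top x,\label{exact}\\
\|y^\top Ay-x^\top Ax\|\le\epsilon/2 .
\end{gather}

(ii) If $\gamma:=\lambda_{s+1}-\lambda_{r+p}\geq\epsilon$ and $K\geq2k(\gamma/22)$, there is $y\subset V_K$ that satisfies Eq.(\ref{exact}) and
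\begin{equation}
y^\top Ay\preceq x^\top Ax+(\epsilon/2)I .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

Part (i) holds with $s=r$. Fewer random vectors cannot generate a sufficient Krylov space: for $p=0$, that space would be orthogonal to a non-zero vector in any extreme eigenspace of multiplicity $r$. With tree averaging, $\tilde B=B$.

\begin{theorem}
\label{rate}
With probability at least $1-\rho$, all agents in Algorithm \ref{alg} return the same point $x_{\rm out}\in\M$ with
\begin{equation}
f(x_{\rm out})-f^*\le L\epsilon
\end{equation}
in each of the following cases.

(i) The function $\phi$ is arbitrary, and
\begin{equation}
K\geq2k(\epsilon_0)=\bigO\Big(\frac1{\sqrt\epsilon}\log\frac d{\rho\epsilon}\Big).
\end{equation}

(ii) The function $\phi$ is monotone, $\gamma=\lambda_{s+1}-\lambda_{r+p}\geq\epsilon$, and
\begin{equation}
K\geq2k(\gamma/22)=\bigO\Big(\frac1{\sqrt\gamma}\log\frac d{\rho\epsilon}\Big).
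\end{equation}
Each agent forms $(s+p)(K+1)$ products of $A_i$ with a vector. The number of communication rounds is at most $2D(K+2)$ with tree averaging, and $\bigO\big(\frac K{\sqrt{1-\sigma_2}}\log\frac{nd\Lambda}{\rho\epsilon}\big)$ with gossip.
\end{theorem}
\begin{proof}
Apply Theorem \ref{main} to a global minimizer $x$. Then $y\in\M$ and $\|B^\top(y-x)\|\le2\zeta\le\epsilon_0$. Assumption \ref{lip}, together with monotonicity in case (ii), gives $f(y)\le f^*+L(\epsilon/2+\epsilon_0)$.

Since $\|\bar A-Q^\top AQ\|\le\sqrt{K+1}\,\zeta$ and $\|\tilde B-B\|\le\zeta$, we have $|\bar f(z)-f(Qz)|\le L\epsilon_0$ for every $z$ feasible in Step 8. The matrix $Q^\top y$ is feasible there, and $QQ^\top y=y$. Therefore
\[
f(x_{\rm out})\le f(y)+2L\epsilon_0+L\epsilon/4\le f^*+L\epsilon .
\]
The communication bounds follow from $K+2$ applications of Lemma \ref{avg}.
\end{proof}

Because $K\le d$, case (i) amounts to the rate
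\begin{equation}
f(x_{\rm out})-f^*=\bigO\Big(\frac{L\log^2(d/\rho)}{K^2}\Big)
\end{equation}
once $K$ exceeds a universal multiple of $\log(d/\rho)$. For $p=0$ and $s=r$, case (ii) recovers the accelerated rate of the eigenvalue problem. For $s\geq r+p$, it gives one linear rate for all linear terms and all monotone objectives.

\section{Lower Bound on Eigenvalue Problems}

We now return to the benchmark of Ref. \cite{rmt}, normalized as $f(x)=-\frac1r\tr(x^\top Ax)$ on $\St(d,r)$, so that $L=1$.

A \emph{linear-span algorithm} starts from a subspace $\mathcal S$, possibly random, that is independent of the data. Initially, agent $i$ holds the smallest $A_i$-invariant subspace containing $\mathcal S$. In each round it adds the subspaces held by its neighbors, and again passes to the smallest $A_i$-invariant subspace containing the result. The columns of its output must lie in the subspace that it holds. Neither the message size nor the local computation is restricted.

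On this problem, the methods of \cite{drgta,dprgt,rmt,deepca,adepm} are of this type. So is Algorithm \ref{alg} with tree averaging, if the vectors used for completing blocks are drawn in advance and included in $\mathcal S$.

\begin{theorem}
\label{lower}
There is a universal constant $d_0$ with the following property. Let $0<\epsilon\le1/8$, $d\geq\max\{d_0,\epsilon^{-2}\}$ and $r\le d^{1/4}$. On every connected graph of diameter $D\geq1$, there is a random eigenvalue problem with $\|A\|\le1$ and $\|A_i\|\le n/2$ that is hard for all linear-span algorithms with $\dim\mathcal S\le d^{1/4}$. Namely, with probability at least $0.9$, every output produced within
\begin{equation}
\frac{D\log d}{128\sqrt\epsilon}
\end{equation}
rounds satisfies $f(x)-f^*\geq2\epsilon$.
\end{theorem}
\begin{proof}
See Appendix \ref{appD}.
\end{proof}

In this regime $\log(d/\epsilon)=\bigO(\log d)$. For a fixed failure probability, the round count of Theorem \ref{rate}(i) with tree averaging therefore matches the lower bound in $D$, $d$ and $\epsilon$.

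\section{Conclusion}

For objectives that depend on one symmetric data matrix and a linear term, spurious local minima do not increase the number of communication rounds. The subspace in which momentum methods move contains a global $L\epsilon$-minimizer after $\bigO(\log(d/\epsilon)/\sqrt\epsilon)$ iterations, whatever the number of columns. Two costs remain: the agents store a basis of this subspace, and they solve one non-convex problem on it. The argument uses a pencil of exactly two quadratic forms, so objectives with several unrelated data matrices are not covered.

\appendix

\subsection{Proofs for Lemma \ref{pencil}}
\label{appA}

We use Witt's theorem \cite{witt} in the following form: \emph{a non-degenerate quadratic form in at least three variables over the field $\R(\tau)$ has a non-trivial zero if it is indefinite at all but finitely many real values of $\tau$.} The second half of the proof is Amer's descent \cite{amer,leep}, included for completeness.

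\begin{proof}
Identify the forms with symmetric matrices. The bilinear form $\langle u,v\rangle=u^\top(\mathsf H-\tau\mathsf J)v$ over $\R(\tau)$ is non-degenerate, since $\det\mathsf J\neq0$. At all but finitely many real $\tau$ it is non-singular, and then the hypothesis gives at least $r$ eigenvalues of each sign.

Decompose the form over $\R(\tau)$ as an orthogonal sum of $j$ hyperbolic planes and a form without non-trivial zeros. Suppose that $j<r$. The last summand then has $N-2j\geq3$ variables. By the law of inertia, it has at least $r-j$ eigenvalues of each sign at all but finitely many $\tau$. This contradicts Witt's theorem, so $j\geq r$.

After clearing denominators, we obtain polynomial vectors $z_1,\cdots,z_r$, independent over $\R(\tau)$, with $\langle z_i,z_{i'}\rangle=0$ for all $i,i'$. Choose such a family with the least sum of degrees. Let $d_i$ be the degree of $z_i$ and $u_i\in\R^N$ its leading coefficient. The coefficient of $\tau^{d_i+d_{i'}+1}$ in $\langle z_i,z_{i'}\rangle$ shows that
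\begin{equation}
u_i^\top\mathsf Ju_{i'}=0\quad\text{for all }i,i'.
\label{lead}
\end{equation}

Let $u=\sum_ic_iu_i$ with real coefficients that are not all zero. Among the indices with $c_i\neq0$, let $m$ have the largest degree. Replace $z_m$ by $z=\sum_ic_i\tau^{d_m-d_i}z_i$. The new family is admissible, and $u$ is the coefficient of $\tau^{d_m}$ in $z$. Minimality forces $u\neq0$. Hence $u_1,\cdots,u_r$ are independent.

Suppose that $h=u^\top\mathsf Hu\neq0$. Let $v$ be the coefficient of $\tau^{d_m-1}$ in $z$, with $v=0$ if $d_m=0$. The coefficient of $\tau^{2d_m}$ in $\langle z,z\rangle=0$ gives $u^\top\mathsf Jv=h/2$. By Eq.(\ref{lead}), $\langle u,u\rangle=h$, so the reflection
\[
\mathcal R(y)=y-\frac2h\langle y,u\rangle u
\]
is an invertible isometry that preserves polynomial vectors. Again by Eq.(\ref{lead}), it does not raise the degree of any member of the new family. The coefficient of $\tau^{d_m}$ in $\langle z,u\rangle$ is $h-v^\top\mathsf Ju=h/2$. Thus $\deg\mathcal R(z)<d_m$, which contradicts minimality.

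It follows that $\mathsf H$, like $\mathsf J$, vanishes on the span of $u_1,\cdots,u_r$.
\end{proof}

\subsection{Proofs for Lemma \ref{start}}
\label{appB}

\begin{proof}
Let $A'$ and $\tilde A'$ be the compressions of $A$ and $\tilde A$ to $\B^\perp$. Let $E_j$ be an orthonormal matrix of eigenvectors of $A'$ for $\mu_1,\cdots,\mu_j$, and let $\Xi_j$ consist of the first $j$ columns of $\Xi$. Since $\tilde B$ does not depend on $\Xi$, the square matrix $E_j^\top\Xi_j$ is standard Gaussian.

If its least singular value is at most $u$, then some column is within $\sqrt j\,u$ of the span of the others. Each of these distances is the absolute value of a standard normal variable, so this has probability at most $j^{3/2}u$. Take $u=\rho/(8d^{3/2})$. By Markov's inequality for $\|\Xi\|_F^2$, we also have $\|\Xi\|\le d\sqrt{2/\rho}$ except with probability $\rho/2$. As $d\geq2$, with probability at least $1-\rho$,
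\begin{equation}
\sigma_{\min}(E_j^\top\Xi_j)\geq\sigma_0\|\Xi\|>0,\qquad j\in\{r,s\},
\label{angle}
\end{equation}
and the same holds at the upper end of the spectrum. We work on this event and treat the lower end. The upper end follows by a change of sign.

Put $\Xi_j'=P_{\B^\perp}\Xi_j$. Since $\B\subset V_0$, the subspaces $V_j\cap\B^\perp$ form an $\tilde A'$-chain whose first member contains $\Xi_s'$. The spectrum of $\tilde A'$ lies in $[-2,2]$. We denote its spectral projectors by $\Pi_{<\mu}$, $\Pi_{>\mu}$, and so on.

The Davis--Kahan theorem \cite{dk} states that spectral projectors of two symmetric operators, taken on half-lines at distance $\delta$, have a product of norm at most the norm of the difference of the operators divided by $\delta$. For $A'$ and $\tilde A'$, this bound is at most $\sigma_0/4$ by Lemma \ref{back}.

Let $\pi_\mu(\lambda)=T_k(1+(\mu-\lambda)/2)$ and $\omega=\epsilon_0/4$. By Eq.(\ref{cheb}) and Eq.(\ref{par}),
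\begin{equation}
\begin{aligned}
|\pi_\mu|&\le1&&\text{on }[\mu,\mu+4],\\
\pi_\mu&\geq2/(\sigma_0\omega)&&\text{on }(-\infty,\mu-\delta].
\end{aligned}
\label{filter}
\end{equation}

(a) By Eq.(\ref{angle}), $\Xi_r'$ has rank $r$, and $\|E_r^\top z\|\geq\sigma_0\|z\|$ for $z\in\ran\Xi_r'$. The Davis--Kahan bound then gives $\|\Pi_{\le\mu_r+\delta}z\|\geq\sigma_0\|z\|/2$. For $u=\pi_{\mu_r+2\delta}(\tilde A')z$, Eq.(\ref{filter}) yields $\|u\|\geq\|z\|/\omega$ and $\|\Pi_{>\mu_r+2\delta}u\|\le\|z\|$. These vectors $u$ form an $r$-dimensional subspace $U_-$ of $V_k\cap\B^\perp$, and
\begin{equation}
\|\Pi_{>\mu_r+2\delta}u\|\le\omega\|u\|,\qquad u\in U_-.
\label{leak}
\end{equation}
Hence $\tilde A\le\mu_r+2\delta+4\omega^2\le\mu_r+3\delta$ on $U_-$.

(b) Let $\Pi=\Pi_{<\mu_{s+1}-\delta}$. For a unit vector $e\in\ran\Pi$, the Davis--Kahan bound gives $\|e-E_sE_s^\top e\|\le\sigma_0/4$. Thus $\|E_s^\top e\|\geq3/4$, and Eq.(\ref{angle}) implies
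\[
\|\Xi^\top e\|\geq\tfrac34\sigma_0\|\Xi\|-\tfrac14\sigma_0\|\Xi\|=\tfrac12\sigma_0\|\Xi\| .
\]
By transposition, every $e'\in\ran\Pi$ equals $\Pi z$ for some $z\in\ran\Xi_s'$ with $\|z\|\le2\|e'\|/\sigma_0$.

Now let $e$ be a unit vector in the range of $\Pi_{<\mu_{s+1}-2\delta}$, and write $\pi=\pi_{\mu_{s+1}-\delta}$. There is $e'$ in the same range with $\pi(\tilde A')e'=e$ and $\|e'\|\le\sigma_0\omega/2$. The corresponding $z$ has norm at most $\omega$, and
\[
\|\pi(\tilde A')z-e\|=\|\pi(\tilde A')(I-\Pi)z\|\le\omega .
\]
So $e$ is within $\omega$ of $V_k$. Consequently, every unit vector $v\in V_k^\perp\subset\B^\perp$ has $\|\Pi_{<\mu_{s+1}-2\delta}v\|\le\omega$. This gives $v^\top\tilde Av\geq\mu_{s+1}-2\delta-4\omega^2\geq\mu_{s+1}-3\delta$.

(c) Here $\mu_r+2\delta<\bar\mu_r-2\delta$. For unit vectors $u\in U_-$ and $v\in U_+$, Eq.(\ref{leak}) and its counterpart for $U_+$ give
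\[
|u^\top v|\le\|\Pi_{>\mu_r+2\delta}u\|+\|\Pi_{\le\mu_r+2\delta}v\|\le2\omega\le\tfrac12 .\qedhere
\]
\end{proof}

\subsection{Proofs for Theorem \ref{main}}
\label{appC}

\begin{proof}
We work on the event of Lemma \ref{start}, which does not depend on $x$. Any $x$ with $\|x\|\le1$ factors as $uR$ with $u\in\St(d,r)$ and $\|R\|\le1$. If $y$ has the required properties for $u$, then $yR$ has them for $x$. We may therefore assume that $x\in\St(d,r)$. Since $\|\tilde A-A\|\le\epsilon_0/2$, it suffices to prove the estimates with $\tilde A$ in place of $A$ and $21\epsilon_0$ in place of $\epsilon/2$.

Set $\delta=\epsilon_0$ in part (i) and $\delta=\gamma/22$ in part (ii). In both cases $\epsilon_0\le\delta\le1/11$ and $k=k(\delta)\geq2$. We will apply Lemma \ref{key} to $V_k\subset\cdots\subset V_{2k}$. This is an $H$-chain whenever the range of $H-\tilde A$ lies in $V_k$. In both applications, $\Delta/\kappa=\delta/2$ and $\kappa\le8$, so Eq.(\ref{par}) gives
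\begin{equation}
\theta\le\sigma_0\epsilon_0/8,\qquad12\kappa\theta^2\le\epsilon_0 .
\label{small}
\end{equation}

\emph{Part (i), when $\bar\mu_r-\mu_r>4\delta$.} Define
\[
H=\tilde A-10\delta(P_{U_-}-P_{U_+}).
\]
Then $\|H-\tilde A\|\le10\delta$ and $\|H\|\le2$. Put $a=\mu_r-4\delta$ and $b=\bar\mu_r+4\delta$. By Lemma \ref{start}(a) and (c),
\[
H\le\mu_r+3\delta-10\delta+10\delta/4\le a\quad\text{on }U_-,
\]
and similarly $H\geq b$ on $U_+$. On $V_k^\perp$, the forms of $H$ and $\tilde A$ agree. Since $s\geq r$, Lemma \ref{start}(b) gives $a+\delta\le H\le b-\delta$ there. Lemma \ref{key}, with $\kappa=2$ and $\Delta=\delta$, provides $y\subset V_{2k}$ satisfying Eq.(\ref{exact}). By Eq.(\ref{small}),
\[
\|y^\top\tilde Ay-x^\top\tilde Ax\|\le\epsilon_0+20\delta=21\epsilon_0 .
\]

\emph{Part (i), when $\bar\mu_r-\mu_r\le4\delta$.} Let $c=(\mu_r+\bar\mu_r)/2$. By Lemma \ref{start}(b), the compression of $\tilde A-cI$ to $V_k^\perp$ has norm at most $5\delta$. Since $w\geq r$, there is an orthogonal matrix $O$ that fixes $V_{k+1}$ pointwise and maps the columns of $P_{V_{k+1}^\perp}x$ into $\ran q_{k+2}$. Then $y=Ox\subset V_{k+2}\subset V_K$ satisfies Eq.(\ref{exact}).

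Write $x=x_0+x_1$ with $x_0\subset V_k$ and $x_1\subset V_k^\perp$. Then $y=x_0+y_1$, where $y_1=Ox_1\subset V_k^\perp$. Because $\tilde Ax_0\subset V_{k+1}$, we have $x_0^\top\tilde Ay_1=x_0^\top\tilde Ax_1$. Hence
\[
y^\top\tilde Ay-x^\top\tilde Ax=y_1^\top(\tilde A-cI)y_1-x_1^\top(\tilde A-cI)x_1,
\]
which has norm at most $10\epsilon_0$.

\emph{Part (ii).} The codimension of $\B^\perp$ is at most $p$. Cauchy interlacing gives $\mu_r\le\lambda_{r+p}$ and $\mu_{s+1}\geq\lambda_{s+1}$, so $\mu_{s+1}\geq\mu_r+22\delta$. Keep $U_-$ from Lemma \ref{start}. As $\dim V_k\geq3(r+p)$, we can choose an $r$-dimensional subspace $U$ of $V_k$ that is orthogonal to $\B$, to $U_-$ and to the columns of $x$. Set
\[
H=\tilde A+5P_U,\quad a=\mu_r+3\delta,\quad b=3,\quad\Delta=4\delta .
\]
Since $\|\tilde A\|\le2$, we have $\|H\|\le8$ and $H\geq b$ on $U$. Also $H\le a<b$ on $U_-$. On $V_k^\perp$, Lemma \ref{start}(b) gives
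\[
a+\Delta\le\mu_{s+1}-3\delta\le H\le2\le b-\Delta .
\]
Apply Lemma \ref{key} with $\kappa=8$ and with $U$ in the role of $U_+$. The resulting $y\subset V_{2k}$ satisfies Eq.(\ref{exact}). As $P_Ux=0$,
\[
y^\top\tilde Ay\preceq y^\top Hy\preceq x^\top Hx+\epsilon_0I=x^\top\tilde Ax+\epsilon_0I .\qedhere
\]
\end{proof}

\subsection{Proofs for Theorem \ref{lower}}
\label{appD}

The construction places the data at two distant agents, as in Ref. \cite{scaman}. It uses Chebyshev nodes of high multiplicity as the spectrum, as in Ref. \cite{bakshi}.

\begin{proof}
Let $j$ be the largest odd integer not exceeding $\log d/(64\sqrt\epsilon)$, and let $N=\lfloor(d-r)/(j+1)\rfloor$. For $d_0$ large enough,
\[
j-1\geq\frac{\log d}{128\sqrt\epsilon},\qquad N\geq\frac{d^{3/4}}{\log d}.
\]
Put $a_l=(1-4\epsilon)\cos(l\pi/j)$ for $0\le l\le(j-1)/2$. We define block diagonal matrices $A$ and $F$. On the first $r$ coordinates, $A=I$ and $F=0$. For each $l$, there is a block of size $2N$ on which
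\[
A=a_l\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad F=\sqrt{1-a_l^2}\begin{pmatrix}0&I\\I&0\end{pmatrix}.
\]
On the remaining coordinates, $A=-I$ and $F=0$. Then $f^*=-1$, $AF=-FA$ and $A^2+F^2=I$. In particular, $H_\pm=A\pm F$ satisfy $H_\pm^2=I$.

Give $\frac n2H_+$ and $\frac n2H_-$ to two agents at distance $D$, and zero to all others. Conjugate all data by one uniformly random orthogonal matrix. Enlarge $\mathcal S$ to dimension $w=\lfloor d^{1/4}\rfloor$. In the coordinates above, $\mathcal S$ is then distributed as the range of a standard Gaussian matrix $\Xi\in\R^{d\times w}$.

Each change from $H_+$ to $H_-$, or back, requires a vector to cross $D$ edges, and repeated factors cancel. Within $(j-1)D$ rounds, every available vector is therefore a combination of products of at most $j$ factors $H_\pm$ applied to the columns $\xi_1,\cdots,\xi_w$ of $\Xi$. By the relations between $A$ and $F$, it has the form
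\[
u=\sum_{m=1}^w\big(\chi_m(A)+\psi_m(A)F\big)\xi_m,\qquad\deg\chi_m\le j,
\]
with real polynomials $\chi_m$ and $\psi_m$. Collect these in $\R^w$-valued polynomials $\chi$ and $\psi$.

Let $\Xi^0$ be the first $r$ rows of $\Xi$, and let $\Xi^{l,\pm}$ be the rows in the two halves of block $l$. An $N\times2w$ standard Gaussian matrix has least singular value at least $\sqrt N-\sqrt{2w}-v$, except with probability $e^{-v^2/2}$ \cite{ds}. Take $v=\sqrt N/4$, and apply Markov's inequality to $\|\Xi^0\|_F^2$. For $d_0$ large, with probability at least $0.9$,
\[
\|\Xi^0\|^2\le20rw,\qquad\sigma_{\min}[\Xi^{l,+},\Xi^{l,-}]\geq\sqrt N/2\ \text{ for all }l .
\]

Let $\|u\|=1$. Its component in the eigenspace of $\pm a_l$ is
\[
\Xi^{l,\pm}\chi(\pm a_l)+\sqrt{1-a_l^2}\,\Xi^{l,\mp}\psi(\pm a_l),
\]
so $\|\chi(\pm a_l)\|\le2/\sqrt N$. The $j+1$ points $\pm a_l$ are the points at which $T_j(\cdot/(1-4\epsilon))$ alternates between $1$ and $-1$. The values at $1$ of their Lagrange basis polynomials alternate in the same way. The absolute values of these numbers therefore sum to $T_j(1/(1-4\epsilon))$. This is at most $e^{4j\sqrt\epsilon}\le d^{1/16}$, since $1/(1-4\epsilon)\le1+8\epsilon\le\cosh(4\sqrt\epsilon)$.

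The component of $u$ in the leading eigenspace thus satisfies
\[
\|\Xi^0\chi(1)\|^2\le\frac{80\,rw\,d^{1/8}}N\le\frac{80\log d}{d^{1/8}}\le\frac12 .
\]
All other eigenvalues are at most $1-4\epsilon$, so $u^\top Au\le1-2\epsilon$. Applying this to each column of the output gives $f(x)-f^*\geq2\epsilon$.
\end{proof}

\end{document}
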